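# Stability of Langevin dynamics from one energy inequality

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Langevin sampling follows the force $-\nabla V$, although the measure to be sampled depends only on the values of $V$. The difference matters for a rough potential such as $V^\varepsilon(x)=x^2+\sqrt\varepsilon\sin(x/\varepsilon)$, which is uniformly close to $x^2$ while its derivative is far from $2x$. Gradient descent stops in one of the spurious wells. Bobrin [1, Theorem 2.1] showed that noise of fixed strength restores stability: under a moment condition, uniform convergence of the potentials, together with convergence of the initial laws and of their entropies, gives convergence in law at each time.

The aim of this note is a short proof of that theorem.

The argument of [1] views the law of the process as a Wasserstein gradient flow [2] and passes to the limit in the energy dissipation inequality, in the manner of Sandier and Serfaty [3]. It needs tightness, three lower semicontinuity statements, and the theorem that this inequality characterizes the flow. There are other approaches to questions of this kind.

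- Ambrosio, Savaré and Zambotti [4] prove stability for convex potentials, which excludes oscillations.
- Convergence of weighted Dirichlet forms, studied by Uemura [5], Kolesnikov [6] and Pugachev [7], allows oscillations. It gives convergence of semigroups in an $L^2$ sense, after which the initial laws need a separate argument.
- Stroock [8] and Chen, Qian, Hu and Zheng [9] obtain pointwise stability for uniformly elliptic operators $\nabla\cdot(A\nabla)$ by means of Gaussian heat kernel estimates.

Here we kill both processes when they leave a ball and subtract their Kolmogorov equations. In divergence form these equations contain no derivative of the potentials, and one energy inequality shows that the two solutions are uniformly close. Killing can only lower the expectation of a nonnegative function, and a lower bound is enough for weak convergence of probability measures. So no entropy, optimal transport, compactness argument or heat kernel estimate is needed.

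The level set method applied to the energy inequality is due to De Giorgi [10] and Stampacchia [11]. For parabolic maximum estimates of this type, see [12] and [13, Chapter III]. The case we need is very simple and is proved in full. The contribution of this note is the reduction of the theorem to that one computation.

## 2. Main result

Fix $c>0$ and consider on $\mathbb R^d$ the equations

$$dX^\varepsilon_t=-\nabla V^\varepsilon(X^\varepsilon_t)\,dt+\sqrt{2c}\,dW_t,\qquad dX_t=-\nabla V(X_t)\,dt+\sqrt{2c}\,dW_t. \tag{2.1}$$

Write $\mu^\varepsilon_t$ and $\mu_t$ for the laws of $X_t^\varepsilon$ and $X_t$.

**Theorem 2.1.** *Let $V^\varepsilon$ and $V$ be locally Lipschitz, with $e^{-V^\varepsilon/c}$ and $e^{-V/c}$ integrable. Suppose that $V^\varepsilon\to V$ uniformly on compact sets and that $\mu_0^\varepsilon\to\mu_0$ weakly. Then $X^\varepsilon_t$ converges in law to $X_t$ for every $t\ge0$.*

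This contains [1, Theorem 2.1], where $V^\varepsilon$ is smooth, $V$ is smooth or semiconvex, $\int|x|^2e^{-V/c}dx<\infty$, and $V^\varepsilon\to V$ uniformly. Indeed, smooth functions and finite semiconvex functions are locally Lipschitz. The moment condition makes $e^{-V/c}$ integrable, and uniform convergence does the same for $e^{-V^\varepsilon/c}$ when $\varepsilon$ is small.

The remaining hypothesis of [1], convergence of the initial entropies, is not needed. In particular $\mu_0$ may have infinite entropy, as a Dirac mass does. As in [1, Section 5], the conclusion concerns each fixed time, and the noise does not vanish.

## 3. Langevin dynamics in a ball

We record two textbook facts. Neither involves $\varepsilon$.

**3.1. Kolmogorov equation.** Put $a=e^{-V/c}$. The generator of $X$ is

$$A=c\Delta-\nabla V\cdot\nabla=c\,a^{-1}\nabla\cdot(a\nabla).$$

Fix $T>0$, an open ball $B$ and $f\in C_c^\infty(B)$. Let $\tau_B=\inf\{t\ge0:X_t\notin B\}$, and define

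$$u(t,x)=\mathbb E_x\big[f(X_t);\,t<\tau_B\big]. \tag{3.1}$$

Then $u$ is Lipschitz on $[0,T]\times\mathbb R^d$, equals $f$ at $t=0$, vanishes for $x\notin B$, and solves $\partial_tu=Au$ in $B$. We use this equation in integrated form: for almost every $t$,

$$\int_B a\,\big(\varphi\,\partial_tu+c\,\nabla\varphi\cdot\nabla u\big)\,dx=0\quad\text{for all Lipschitz }\varphi\text{ vanishing on }\partial B. \tag{3.2}$$

The Appendix recalls why this holds for nonsmooth $V$ as well, and why the solutions of (2.1) do not explode.

**3.2. Poincaré inequality.** Let $|E|$ denote Lebesgue measure. If $w$ is Lipschitz and compactly supported, and $|\{w\ne0\}|\le r^d$, then

$$\|w\|_2\le r\,\|\nabla w\|_2. \tag{3.3}$$

This follows from Hölder's inequality and the Sobolev inequality $\|v\|_{d/(d-1)}\le\frac12\|\nabla v\|_1$, where $d/(d-1)=\infty$ if $d=1$:

$$\|w\|_2^2\le r\,\|w^2\|_{d/(d-1)}\le r\,\|w\nabla w\|_1\le r\,\|w\|_2\|\nabla w\|_2 .$$

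## 4. Convergence at fixed noise level

Keep $T$, $B$ and $f$ fixed, and define $a^\varepsilon$ and $u^\varepsilon$ as above with $V^\varepsilon$ in place of $V$. Since $a^\varepsilon\to a$ uniformly on $\overline B$, there are constants $\lambda,\Lambda>0$ such that $\lambda\le a^\varepsilon\le\Lambda$ on $B$ for all small $\varepsilon$. We consider only such $\varepsilon$.

**Lemma 4.1.** *There is a constant $C$, independent of $\varepsilon$ and of $\delta>0$, such that $|a^\varepsilon-a|\le\delta$ on $B$ implies $|u^\varepsilon-u|\le C\delta$ on $[0,T]\times\mathbb R^d$.*

*Proof.* Let $z=u^\varepsilon-u$. Subtracting the two versions of (3.2) gives

$$\int_B a^\varepsilon\big(\varphi\,\partial_tz+c\,\nabla\varphi\cdot\nabla z\big)\,dx=\int_B(a-a^\varepsilon)\big(\varphi\,\partial_tu+c\,\nabla\varphi\cdot\nabla u\big)\,dx. \tag{4.1}$$

Set $R=|B|^{1/d}$ and $M=R\|\partial_tu\|_\infty+c\|\nabla u\|_\infty$. These numbers do not depend on $\varepsilon$. Suppose that $k\ge0$ and $r\in(0,R]$ satisfy

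$$|\{z(t,\cdot)>k\}|\le r^d\qquad\text{for all }t\in[0,T]. \tag{4.2}$$

We show that a small increase of $k$ allows $r$ to be halved.

The function $w=(z-k)^+$ is Lipschitz and vanishes at $t=0$ and outside $B$. Let $y(t)=\int_Ba^\varepsilon w^2dx$ and take $\varphi=w(t,\cdot)$ in (4.1). By Cauchy–Schwarz on the set $\{z(t,\cdot)>k\}$ and by (3.3), for almost every $t$,

$$\tfrac12y'+c\lambda\|\nabla w\|_2^2\le\delta r^{d/2}\big(\|\partial_tu\|_\infty\|w\|_2+c\|\nabla u\|_\infty\|\nabla w\|_2\big)\le M\delta r^{d/2}\|\nabla w\|_2 .$$

If $y'(t)>0$, this forces $\|\nabla w\|_2\le M\delta r^{d/2}/(c\lambda)$, and then (3.3) gives

$$y(t)\le N\delta^2r^{d+2},\qquad N:=\Lambda M^2/(c\lambda)^2. \tag{4.3}$$

So the Lipschitz function $y$, which starts at $0$, cannot increase while it is above this level. Hence (4.3) holds for all $t\in[0,T]$. Fix $K>0$ with $\lambda K^2\ge2^dN$. By Chebyshev's inequality,

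$$|\{z(t,\cdot)>k+K\delta r\}|\le\frac{y(t)}{\lambda(K\delta r)^2}\le\Big(\frac r2\Big)^d .$$

Thus (4.2) passes from $(k,r)$ to $(k+K\delta r,\,r/2)$.

Now (4.2) is trivially true for $(k,r)=(0,R)$. Repeating the step sends $r$ to $0$, while $k$ stays below $K\delta(R+R/2+\cdots)=2KR\delta$. Since $z$ is continuous, $z\le2KR\delta$ everywhere. The same argument applies to $-z$, for which only the sign of the right side of (4.1) changes. □

*Proof of Theorem 2.1.* Fix $t\ge0$, a nonnegative $f\in C_c^\infty(\mathbb R^d)$, and an open ball $B$ containing its support. By Lemma 4.1, $u^\varepsilon(t,\cdot)$ converges uniformly to the bounded continuous function $u(t,\cdot)$. Since $f\ge0$ and $\mu_0^\varepsilon\to\mu_0$ weakly,

$$\liminf_{\varepsilon\to0}\mathbb E f(X_t^\varepsilon)\ \ge\ \lim_{\varepsilon\to0}\int u^\varepsilon(t,\cdot)\,d\mu_0^\varepsilon=\int u(t,\cdot)\,d\mu_0=\mathbb E\big[f(X_t);\,t<\tau_B\big].$$

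As $B$ increases to $\mathbb R^d$, the right side increases to $\mathbb Ef(X_t)$. For an open set $G$, take the supremum over all such $f\le\mathbf 1_G$ to obtain $\liminf_\varepsilon\mu_t^\varepsilon(G)\ge\mu_t(G)$. By the portmanteau theorem, $\mu_t^\varepsilon\to\mu_t$ weakly. □

## Appendix. Standard facts about a single diffusion

Let $V$ be locally Lipschitz, with $a=e^{-V/c}$ integrable. Everything below also applies to each $V^\varepsilon$ separately, and no uniformity in $\varepsilon$ is required.

**A.1. Meaning of the equation.** The gradient $\nabla V$ exists almost everywhere. Fix a locally bounded Borel version of it. Girsanov's theorem, applied on increasing balls, gives a weak solution of (2.1) up to the explosion time $\zeta=\sup_B\tau_B>0$. This solution is unique in law and Markov (see [14, Sections 5.3–5.4]). For $s>0$, the law of $X_s$ on $\{s<\zeta\}$ is absolutely continuous, again by Girsanov's theorem. In particular, the chosen version of $\nabla V$ does not matter.

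**A.2. The killed process.** When $V$ is smooth, Section 3.1 is the classical Kolmogorov equation with Dirichlet boundary condition. For a drift that is only bounded on $B$, we use the following two results on $Q=(0,T)\times B$, with $d+2<p<\infty$.

(i) If $b$ is bounded and Borel on $B$ and $f\in C_c^\infty(B)$, the problem
$$\partial_tv=c\Delta v+b\cdot\nabla v,\qquad v(0,\cdot)=f,\qquad v|_{\partial B}=0$$
has a solution with $\partial_tv,\nabla^2v\in L^p(Q)$ and with $v,\nabla v$ continuous on $\overline Q$ [13, Theorem IV.9.1 and Lemma II.3.3].

(ii) Itô's formula holds for functions with this regularity, along a process with bounded drift and noise $\sqrt{2c}\,W$, until the exit from $Q$ [15, Theorem 2.10.1].

Take $b=-\nabla V$ in (i) and apply (ii) to $s\mapsto v(t-s,X_s)$ on $[0,t\wedge\tau_B]$. Taking expectations shows that $v$ coincides on $\overline Q$ with the function $u$ of (3.1). So $u$ is Lipschitz in $x$, uniformly in $t\le T$.

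Since $f$ vanishes on $\partial B$, the ordinary Itô formula gives

$$u(t,x)=\mathbb E_xf(X_{t\wedge\tau_B})=f(x)+\mathbb E_x\int_0^{t\wedge\tau_B}Af(X_s)\,ds .$$

Hence $u$ is also Lipschitz in $t$, with constant $\sup|Af|$.

Finally, $a$ is Lipschitz on $B$, and $u(t,\cdot)\in W^{2,p}(B)$ for almost every $t$. Multiplying $a\,\partial_tu=c\,\nabla\cdot(a\nabla u)$ by $\varphi$ and integrating by parts gives (3.2).

**A.3. Absence of explosion.** It is well known that integrability of $a$ prevents explosion, and this is implicit in the statement in [1]. We include the usual cutoff argument.

Choose $f\in C_c^\infty(\mathbb R^d)$ with $0\le f\le1$, $|\nabla f|\le1$ and $f=1$ on $\{|x|\le n\}$, and let $B$ contain its support. With $\varphi=u-f$, (3.2) reads

$$\frac12\frac d{dt}\int_Ba\,(u-f)^2dx=c\int_Ba\,\big(\nabla f\cdot\nabla u-|\nabla u|^2\big)\,dx\le\frac c4\int_{|x|>n}a\,dx .$$

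For $|x|\le n$ we have $\mathbb P_x(\zeta\le t)\le1-u(t,x)=f(x)-u(t,x)$. Therefore

$$\int_{|x|\le n}a(x)\,\mathbb P_x(\zeta\le t)^2\,dx\le\frac{ct}2\int_{|x|>n}a\,dx .$$

Letting $n\to\infty$ and then $t\to\infty$ shows that $\mathbb P_x(\zeta<\infty)=0$ for almost every $x$. For arbitrary $x$ and $s>0$, the Markov property and the absolute continuity in A.1 then give $\mathbb P_x(s<\zeta<\infty)=0$. Letting $s\downarrow0$ yields $\mathbb P_x(\zeta<\infty)=0$.
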